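# Exact minimax risk for the integrated drift along a new path of a time-homogeneous SDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two classes of diffusion paths with unknown bounded Lipschitz drifts $b_0,b_1$ and a common unknown diffusion coefficient $\sigma$. We ask how well $N$ discretely observed paths per class determine the integral $\int_0^1b_0(X_s)ds$ along a new path $X$. We find the local minimax quadratic risk up to a factor $1+o(1)$, and attain it with one explicit estimator. Additional smoothness of the drift does not reduce this risk. When $\sigma\equiv1$ and the new path belongs to class $0$, the risk is equivalent to $2\log\log N/N$. When the new path belongs to class $1$, the minimax risk has exact order $1/N$ for compactly supported drifts, $\log\log N/N$ for integrable drifts, and $\exp(c\sqrt{\log N})/(N\sqrt{\log N})$ for bounded drifts, with an explicit $c$. As an application, the minimax excess risk of classification is of order $1/N$ when $b_1-b_0$ is a positive multiple of $\sigma^2$.

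## 1 Introduction

Samples of independent diffusion paths arise when the same random dynamics is recorded on many individuals. A model learned from such a sample is then applied to a new path, and what is needed is often the integral of the drift along that path. Let $(X,Y)$ be a random pair, where $Y\in\{0,1\}$ is a label and $X=(X_t)_{t\in[0,1]}$ is a diffusion started at $0$, with drift $b_Y$ and diffusion coefficient $\sigma$. This paper is about the *integrated drifts*
$$A_i(X)=\int_0^1b_i(X_s)\,ds,\qquad i\in\{0,1\}.$$
On $\{Y=i\}$, the residual $X_1-A_i(X)$ is the martingale part of the displacement. If $\sigma\equiv1$, it is the terminal value of the driving Brownian motion. If $b_1-b_0$ is proportional to $\sigma^2$ and the classes are equally likely, the Bayes classifier compares $X_1$ with $(A_0(X)+A_1(X))/2$.

Two features of Ella-Mintsa (2025) lead to our questions. First, the proof of its lower bound on the excess risk reduces classification to the error on an integrated drift, and then compares this error with the $L^2$ error on the drift. Is $A_0(X)$ really as hard to learn as $b_0$? Second, its upper bounds carry no extra factor, a logarithmic factor, or a factor $\exp(c\sqrt{\log N})$, according as the drifts are compactly supported, integrable or bounded. Its lower bound does not separate these cases. Do they really differ in difficulty? For the integrated drift, the first answer is no and the second is yes.

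**Related works.** Drift estimation from independent paths is studied by Comte and Genon-Catalot (2020), Denis et al. (2021, 2024) and Ella-Mintsa (2025). Through the Cauchy–Schwarz inequality, such results bound the quadratic risk for $A_0(X)$ by $N^{-2\beta/(2\beta+1)}$ at best, where $\beta$ is the Hölder smoothness. The factor $\exp(c\sqrt{\log N})$ appears in Denis et al. (2024) as an upper bound on the cost of a change of class. We know of no matching lower bound for it in this literature.

For ergodic diffusions, fixed functionals of the drift can be estimated at the parametric rate (Kutoyants and Yoshida, 2007; Nickl and Ray, 2020). Here the functional is random, and the average of its information bound is infinite for a new path of class $0$. The closest phenomenon we know concerns Gaussian samples. The mean squared $W_2$ distance between the empirical and true laws is of order $\log\log N/N$ (Bobkov and Ledoux, 2019), and Berthet and Fort (2020) found the constant. The iterated logarithm also comes there from a slowly divergent integral, cut at the edge of the sample.

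Fast classification rates are obtained by Gadat et al. (2020) in the white noise model. Ella-Mintsa (2026) gives the rate $\log^4(N)N^{-2\beta/(2\beta+1)}$ for compactly supported drifts and $\sigma\equiv1$. Meng and Reiß (2026) reach $1/N$, up to logarithms, for parametric Ornstein–Uhlenbeck classes.

We use several classical ideas: the density formula of Dacunha-Castelle and Florens-Zmirou (1986), symmetrized sample splitting (Schick, 1986), the van Trees argument (Gill and Levit, 1995), and peeling around the decision boundary (Audibert and Tsybakov, 2007).

**Main contributions.**

1. We identify the local minimax risk for $A_0(X)$, with its exact constant, in terms of the first two moments of local time. The estimator uses neither $\sigma$ nor a smoothness parameter (Theorems 3.1 and 3.2).
2. We deduce the minimax risks of Table 1 (Theorem 3.4).
3. We show that the minimax excess risk of classification is of order $1/N$ when $b_1-b_0$ is a positive multiple of $\sigma^2$, although $b_0$ and $\sigma$ are unknown functions (Theorem 3.5).

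| Drifts | New path of class $0$ | New path of class $1$ |
|---|---|---|
| bounded by $B$ | $\sim2\sigma_1^2\dfrac{\log\log N}{N}$ | $\asymp\dfrac{\exp\big(\frac{2B}{\sigma_0}\sqrt{2\log N}\big)}{N\sqrt{\log N}}$ |
| also of $L^1$ norm at most $B_1$ | $\sim2\sigma_1^2\dfrac{\log\log N}{N}$ | $\sim\sigma_1^2\big(1+e^{2B_1/\sigma_0^2}\big)\dfrac{\log\log N}{N}$ |
| supported in $[-K,K]$ | $\asymp1/N$ | $\asymp1/N$ |

*Table 1. Minimax quadratic risk for $A_0(X)$ when $\sigma$ is unknown and $\sigma_0\le\sigma\le\sigma_1$. The entries hold for every smoothness $\beta\ge1$.*

**Outline of the paper.** Section 2 describes the model and the estimator. Section 3 states the results and Section 4 concludes. The proofs are in Section 5, and those of the lemmas are in the appendix.

## 2 Statistical setting

The paths solve
$$dX_t=b_Y(X_t)dt+\sigma(X_t)dW_t,\qquad t\in[0,1],\quad X_0=0,$$
where $W$ is a Brownian motion independent of $Y$. The learning sample consists of $N$ independent paths of each class, with $N$ even. The new pair $(X,Y)$ is independent of it. All paths are observed at the times $t_k=k\Delta$, $0\le k\le n$, where $\Delta=1/n=O(N^{-1})$.

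### 2.1 Notation and definitions

Write $\mathbf f=(b_0,b_1,\sigma)$, and let $\mathbb E_j$ be the expectation given $Y=j$. By symmetry we study only $A_0$. An estimator $\widetilde A$ is a function of the learning sample and of the new path. Its risk is
$$\mathcal E_j(\widetilde A,\mathbf f)=\mathbb E_j\big[(\widetilde A-A_0(X))^2\big],\qquad j\in\{0,1\}.$$
Let $\Gamma_i(t,x,x')$ be the transition density of class $i$, and set
$$\mu_i(x)=\int_0^1\Gamma_i(t,0,x)dt,\qquad \nu_i(x)=2\iint_{s,t>0,\ s+t\le1}\Gamma_i(t,0,x)\Gamma_i(s,x,x)\,ds\,dt.$$
By Kac's moment formula, these are the first two moments of the occupation density of the path at $x$. The central quantity of the paper is
$$V_{N,j}(\mathbf f)=\int_{\mathbb R}\frac{\sigma^2(x)\,\nu_j(x)}{1+N\mu_0(x)}\,dx.$$
We also use
$$S(x)=\int_0^x\frac{dz}{\sigma(z)},\qquad H(x)=\int_0^x\frac{b_1-b_0}{\sigma^2}(z)\,dz,\qquad\Lambda=\log N,\qquad\lambda=\sqrt{2\log N}.$$
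We write $\varphi_t$ for the $\mathcal N(0,t)$ density, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\langle y\rangle=1+|y|$.

### 2.2 Assumptions

Fix $B,L>0$ and $0<\sigma_0\le\sigma_1$.

**Assumption 2.1.** The drifts $b_0$ and $b_1$ are $L$-Lipschitz and bounded in absolute value by $B$.

**Assumption 2.2.** The function $\sigma$ is of class $\mathcal C^2$, with $\sigma_0\le\sigma\le\sigma_1$ and $|\sigma'|,|\sigma''|\le L$.

Let $\mathbf F$ be the set of triples satisfying both assumptions. The constants $C,c>0$ and the relations $O$, $o$, $\sim$, $\asymp$ are uniform in $\mathbf f$. They may depend on $\sup_NN\Delta$ and on the constants defining the class under study. Throughout, $N$ is large enough.

### 2.3 The plug-in estimator

Let $h=N^{-2/3}$, and let $\mathcal I$ be the set of intervals $[lh,(l+1)h)$, $l\in\mathbb Z$, that meet $[-\Lambda,\Lambda]$. For an interval $I$ and a path $X$, put
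$$T_I(X)=\Delta\sum_{k=0}^{n-1}\mathbf 1_I(X_{t_k}),\qquad D_I(X)=\sum_{k=0}^{n-1}\mathbf 1_I(X_{t_k})(X_{t_{k+1}}-X_{t_k}).$$
Split the learning paths of class $0$ into two halves. Let $T_I^{(a)}$ and $D_I^{(a)}$ be the sums of these statistics over half $a\in\{1,2\}$. Define
$$\widehat b_I=\frac12\left(\frac{D_I^{(1)}}{T_I^{(2)}+h}+\frac{D_I^{(2)}}{T_I^{(1)}+h}\right),\qquad\widehat A_0=\sum_{I\in\mathcal I}\widehat b_I\,T_I(X).$$
The estimator $\widehat A_1$ is built in the same way from class $1$. The intervals are much shorter than those one would choose to estimate $b_0$. The resulting noise averages out along the new path.

## 3 Minimax risk for the integrated drift

### 3.1 The local minimax risk

**Theorem 3.1.** *Uniformly over $\mathbf f\in\mathbf F$ and $j\in\{0,1\}$,*
$$\mathcal E_j(\widehat A_0,\mathbf f)\le(1+o(1))\,V_{N,j}(\mathbf f).$$

Fix any integer $k_0\ge1$. Let $\mathcal U_N$ be the set of $\mathcal C^\infty$ functions $u$ supported in $[-\Lambda,\Lambda]$ such that $\|u^{(l)}\|_\infty\le\Lambda^{-2}$ for $0\le l\le k_0$. Put $\mathbf f_u=(b_0+u,b_1,\sigma)$. Under $\mathbf f_u$, the target is $\int_0^1(b_0+u)(X_s)ds$.

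**Theorem 3.2.** *Uniformly over $\mathbf f\in\mathbf F$ and $j\in\{0,1\}$,*
$$\inf_{\widetilde A}\ \sup_{u\in\mathcal U_N}\mathcal E_j(\widetilde A,\mathbf f_u)\ge(1-o(1))\,V_{N,j}(\mathbf f).$$
*This holds even if the estimators know $\mathbf f$ and $j$ and observe all paths continuously. Moreover, $V_{N,j}(\mathbf f_u)\sim V_{N,j}(\mathbf f)$ uniformly over $u\in\mathcal U_N$.*

Thus $\widehat A_0$ is locally asymptotically minimax at every parameter, for both classes at once. To first order, nothing is gained from knowing $\sigma$, from continuous observation, or from further derivatives of the drift. The next result evaluates the risk.

**Proposition 3.3.** *Uniformly over $\mathbf F$,*
$$NV_{N,0}\sim\int_{1\le|S(x)|\le\lambda}\frac{2\sigma(x)}{|S(x)|}dx,\qquad NV_{N,1}\asymp\int_{1\le|S(x)|\le\lambda}\frac{2\sigma(x)\,e^{H(x)}}{|S(x)|}dx.$$
*On any subset of $\mathbf F$ on which $\|b_1-b_0\|_{L^1}$ is bounded, the second relation holds with $\sim$.*

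For $\sigma\equiv1$, this gives $V_{N,0}\sim2\log\log N/N$, whatever the drift. So the optimal root mean squared error for recovering $W_1$ from a new path of class $0$ is asymptotically $\sqrt{2\log\log N/N}$. The reason is that a path reaching a distant level $x$ leaves there a local time of order $1/|x|$, and $\nu_0(x)/\mu_0(x)\sim2/|x|$. This ratio is integrated up to the edge of the learning sample, which lies near $\pm\lambda$.

### 3.2 Minimax risk over Hölder classes

For $\beta\ge1$ and $R>0$, let $\Sigma(\beta,R)$ be the set of functions whose derivative of order $l=\lceil\beta\rceil-1$ is $(\beta-l)$-Hölder with constant $R$. Given $B_1,K>0$, define
$$\mathbf F_{\rm b}=\{\mathbf f\in\mathbf F:\ b_0,b_1,\sigma^2\in\Sigma(\beta,R)\},$$
$$\mathbf F_{\rm int}=\{\mathbf f\in\mathbf F_{\rm b}:\ \|b_0\|_{L^1},\|b_1\|_{L^1}\le B_1\},\qquad\mathbf F_{\rm c}=\{\mathbf f\in\mathbf F_{\rm b}:\ b_0=b_1=0\text{ outside }[-K,K]\}.$$

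**Theorem 3.4.** *For $\mathbf G=\mathbf F_{\rm b}$, $\mathbf F_{\rm int}$ and $\mathbf F_{\rm c}$, the minimax risks $\inf_{\widetilde A}\sup_{\mathbf f\in\mathbf G}\mathcal E_j(\widetilde A,\mathbf f)$, $j=0,1$, are given by the first, second and third rows of Table 1. The upper bounds are attained by $\widehat A_0$. For $\mathbf F_{\rm c}$, only the intervals meeting $[-K-1,K+1]$ are kept in $\mathcal I$.*

In particular, no estimator avoids the factor $\exp(c\sqrt{\log N})$ when the class changes. The extra factors are due to rare new paths that travel far. Indeed, (6) and (7) below show that $\sqrt N(\widehat A_0-A_0(X))$ is always bounded in probability.

### 3.3 Application to the plug-in classifier

Suppose that $\mathbb P(Y=1)=1/2$. For $0<\delta<2B/\sigma_0^2$, let
$$\mathbf F_\delta=\{\mathbf f\in\mathbf F_{\rm b}:\ b_1-b_0=\delta\sigma^2\}.$$
By Girsanov's theorem, the log-likelihood ratio of class $1$ to class $0$ is $\delta Z$, where
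$$Z=X_1-\tfrac12\big(A_0(X)+A_1(X)\big).$$
The Bayes classifier is therefore $g^*=\mathbf 1_{Z\ge0}$. Let $\widehat g=\mathbf 1_{X_1\ge\bar A}$, where $\bar A$ is the projection of $(\widehat A_0+\widehat A_1)/2$ on $[-B,B]$. This rule uses neither $\delta$ nor $\sigma$. Let $\mathcal R$ denote the misclassification probability given the learning sample.

**Theorem 3.5.** *With the infimum taken over all empirical classifiers,*
$$\frac cN\le\inf_{\widetilde g}\sup_{\mathbf f\in\mathbf F_\delta}\mathbb E[\mathcal R(\widetilde g)-\mathcal R(g^*)]\le\sup_{\mathbf f\in\mathbf F_\delta}\mathbb E[\mathcal R(\widehat g)-\mathcal R(g^*)]\le\frac CN.$$

The proof of Theorem 3.3 in Ella-Mintsa (2025) starts from the family $b_0=0$, $b_1=\sigma^2$, which corresponds to $\delta=1$. Theorem 3.5 shows that, under Assumptions 2.1 and 2.2, this family cannot yield a lower bound of order $N^{-\beta/(2\beta+1)}$. It does not contradict the statement of that theorem, which concerns a larger class.

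## 4 Conclusion

Along a new path, the integrated drift can be learned almost at the parametric rate. The remaining loss is governed by the behaviour of the coefficients at infinity, and compactly supported, integrable and bounded drifts give three different minimax orders.

Some questions remain. Unbounded drifts are not covered. For $\mathbf F_{\rm b}$ and $j=1$, we obtain the exact local constant but only the order of the global risk. Finally, our results do not decide whether extra factors are needed in the excess risk of classification over the full Hölder class.

## 5 Proofs

### 5.1 Preliminary lemmas

We always write $y=S(x)$ and $y'=S(x')$. In class $i$, the process $\xi_t=S(X_t)$ has unit diffusion coefficient and drift $G_i'$, where
$$G_i(y)=\int_0^y\Big(\frac{b_i}\sigma-\frac{\sigma'}2\Big)\circ S^{-1}(z)\,dz.$$
The function $G_i'$ is bounded and Lipschitz, so $q_i=(G_i'^2+G_i'')/2$ has a bounded Borel version. Note that $G_1(y)-G_0(y)=H(x)$. Let $W^\circ$ be a standard Brownian bridge, and set
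$$\Psi_i(t,y,y')=\mathbb E\exp\Big(-t\int_0^1q_i\big(y+v(y'-y)+\sqrt t\,W^\circ_v\big)dv\Big).$$

**Lemma 5.1.** *We have*
$$\Gamma_i(t,x,x')=\sigma(x')^{-1}\varphi_t(y'-y)\,e^{G_i(y')-G_i(y)}\,\Psi_i(t,y,y')\le Ct^{-1/2}.$$
*Moreover $e^{-Ct}\le\Psi_i\le e^{Ct}$, and $\Psi_i$ is uniformly continuous on $(0,1]\times\mathbb R^2$, uniformly over $\mathbf F$.*

Write $\Gamma_i(x)=\Gamma_i(1,0,x)$, so that $\Gamma_i(x)\asymp e^{G_i(y)-y^2/2}$.

**Lemma 5.2.** *On $\mathbb R$, $\mu_i(x)\asymp\Gamma_i(x)\langle y\rangle^{-2}$ and $\nu_i(x)\asymp\Gamma_i(x)\langle y\rangle^{-3}$. As $|x|\to\infty$,*
$$\mu_i(x)\sim\frac{2\Gamma_i(x)}{y^2},\qquad\nu_i(x)\sim\frac{4\Gamma_i(x)}{\sigma(x)|y|^3}.$$

**Lemma 5.3.** *Let $I\subset[-2\Lambda,2\Lambda]$ be an interval of length $w\in[h,\Lambda^{-20}]$. Let $\phi\ge0$ be a bounded Borel function vanishing outside $I$, with $\int\phi>0$. Uniformly in $I$, $\phi$ and $x\in I$,*
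$$\mathbb E_i\int_0^1\phi(X_s)ds\sim\mu_i(x)\int\phi,\qquad\mathbb E_i\Big[\Big(\int_0^1\phi(X_s)ds\Big)^2\Big]\sim\nu_i(x)\Big(\int\phi\Big)^2,$$
$$\mathbb E_i[T_I(X)]\sim w\mu_i(x),\qquad\mathbb E_i[T_I(X)^2]\sim w^2\nu_i(x).$$
*For every integer $p\ge1$, $\mathbb E_i[(T_I(X)/w)^p]\le C_p\,\mathbb E_i[T_I(X)/w]$.*

In particular, $\mu_i$ and $\nu_i$ are constant on $I$ up to a factor $1+o(1)$. Now fix $j$ and put
$$V=V_{N,j}(\mathbf f),\qquad m=N\mu_0,\qquad\rho=\frac{\sigma^2\nu_j}{\mu_0},\qquad J_N=\int_{|y|\le\lambda}\rho\,dx,\qquad\Omega=e^{\Lambda^{1/4}}.$$
Then $NV=\int\rho\,\frac m{1+m}\,dx$. By Lemma 5.2,
$$\rho(x)\asymp\frac{e^{jH(x)}}{\langle y\rangle}\ \text{ on }\mathbb R,\qquad\rho(x)\sim\frac{2\sigma(x)e^{jH(x)}}{|y|}\,\frac{\Psi_j(1,0,y)}{\Psi_0(1,0,y)}\ \text{ as }|x|\to\infty.\tag{1}$$

**Lemma 5.4.**

1. *$NV\asymp J_N\ge c$, and $|NV-J_N|\le C\max_{|y|=\lambda}\rho(x)$.*
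2. *$\int\sqrt{\nu_j}\,(1+m)^{-1}dx\le C\sqrt V/\lambda$.*
3. *$\int_{\{m\le\Omega\}}\nu_j\,(1+m)^{-1}dx=o(V)$.*

Let $\bar b(x)$ be the expectation of $\Delta^{-1}\int_0^\Delta b_0(X_s)ds$ for a path of class $0$ started at $x$. Define
$$\varepsilon_k=X_{t_{k+1}}-X_{t_k}-\Delta\bar b(X_{t_k}),\qquad\zeta_0=A_0(X)-\Delta\sum_{k=0}^{n-1}\bar b(X_{t_k}).$$

**Lemma 5.5.** *The function $\bar b$ is bounded by $B$ and $C$-Lipschitz. In class $0$, the $\varepsilon_k$ are martingale differences. Their conditional variance is $\Delta\sigma^2(X_{t_k})(1+O(\sqrt\Delta))$ and their conditional fourth moment is at most $C\Delta^2$. In either class, $\|\zeta_0\|_2\le C\Delta$.*

### 5.2 Proof of Theorem 3.1

**The denominators.** For $I\in\mathcal I$ with left endpoint $x_I$, set
$$m_I=\frac{\mathbb E[T_I^{(a)}]}h,\qquad U_a=\frac{T_I^{(a)}+h}{h(1+m_I)}.$$
By Lemma 5.3, $2m_I\sim m(x)$ for $x\in I$. Rosenthal's inequality and the moment bound of that lemma give $\mathbb E|T_I^{(a)}/h-m_I|^p\le C_p(m_I^{p/2}+m_I)$ for integers $p\ge2$. Hence $\mathbb P(U_a\le1/2)\le C_p(1+m_I)^{-p}$ for all $p$. Since also $U_a\ge(1+m_I)^{-1}$, we obtain
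$$\|U_a-1\|_p+\|U_a^{-1}-1\|_p\le C_p(1+m_I)^{-1/2},\qquad p\ge1.\tag{2}$$

**Decomposition of the error.** Let $M_I^{(a)}$ be the sum of $\mathbf 1_I(X_{t_k})\varepsilon_k$ over all $k$ and all paths of half $a$. By Lemma 5.5, these variables are centred and orthogonal as $(I,a)$ varies, and
$$\mathbb E[(M_I^{(a)})^2]\sim\sigma^2(x_I)hm_I,\qquad D_I^{(a)}=M_I^{(a)}+\big(\bar b(x_I)+O(h)\big)T_I^{(a)}.$$
Since
$$\frac{T_I^{(1)}}{T_I^{(2)}+h}=\frac{U_1}{U_2}-\frac1{(1+m_I)U_2},$$
we have $\widehat b_I-\bar b(x_I)=e_{1,I}+e_{2,I}+e_{3,I}+e_{4,I}$, where
$$e_{1,I}=\frac{M_I^{(1)}+M_I^{(2)}}{2h(1+m_I)},\qquad e_{2,I}=\frac{M_I^{(1)}(U_2^{-1}-1)+M_I^{(2)}(U_1^{-1}-1)}{2h(1+m_I)},$$
$$e_{3,I}=\bar b(x_I)\left[\frac{(U_1-U_2)^2}{2U_1U_2}-\frac{U_1^{-1}+U_2^{-1}}{2(1+m_I)}\right],\qquad|e_{4,I}|\le Ch\Big(\frac{U_1}{U_2}+\frac{U_2}{U_1}\Big).$$
The symmetrization has removed from $e_{3,I}$ the terms linear in $U_a-1$. By (2) and Hölder's inequality,
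$$\|e_{3,I}\|_4\le\frac C{1+m_I},\qquad\|e_{4,I}\|_4\le Ch.\tag{3}$$
With $E_r=\sum_{I\in\mathcal I}e_{r,I}T_I(X)$, we get
$$\widehat A_0-A_0(X)=E_1+E_2+E_3+E_4+E_5-\zeta_0,\qquad|E_5|\le Ch+B\,\mathbf 1_{\{\sup_t|X_t|>\Lambda\}}.\tag{4}$$

**The main term.** The new path is independent of the $e_{r,I}$. Orthogonality, Lemma 5.3 and the inequality $\frac z{2(1+z)^2}\le\frac1{1+2z}$ for $z\ge0$ give
$$\mathbb E_j[E_1^2]=\sum_I\mathbb E_j[T_I(X)^2]\,\mathbb E[e_{1,I}^2]\le(1+o(1))\sum_I\frac{h\,\sigma^2(x_I)\nu_j(x_I)}{1+2m_I}\le(1+o(1))V.$$

**The remainders.** Each of the two summands of $e_{2,I}$ forms an orthogonal family in $I$, as one sees by conditioning on the half that provides the denominator. By (2) and Lemma 5.4(3),
$$\mathbb E_j[E_2^2]\le C\int\frac{\nu_j}{(1+m)^2}dx\le o(V)+\frac{CV}\Omega=o(V).$$
Minkowski's inequality, (3) and Lemma 5.4(2) give
$$\|E_3\|_2\le C\int\frac{\sqrt{\nu_j}}{1+m}dx=o(\sqrt V).$$
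Since $\sum_IT_I(X)\le1$, Minkowski's inequality conditionally on $X$ gives $\|E_4\|_2\le Ch$. In either class, $\sup_t|X_t|>\Lambda$ has probability at most $2\exp(-(\Lambda-B)^2/(2\sigma_1^2))$. So $E_4$, $E_5$ and $\zeta_0$ are $o(N^{-1/2})$ in $L^2$. As $V\ge c/N$, the theorem follows. ∎

### 5.3 Proof of Theorem 3.2

**Change of measure.** For one path of class $0$, the log-likelihood ratio of $\mathbf f_u$ to $\mathbf f$ is
$$\int_0^1\frac u{\sigma^2}(X_s)\big(dX_s-b_0(X_s)ds\big)-\frac12\int_0^1\frac{u^2}{\sigma^2}(X_s)ds.$$
Apply Itô's formula to a primitive of $u/\sigma^2$. For $u\in\mathcal U_N$, it shows that this expression is bounded in absolute value by
$$C\big(\|u\|_{L^1}+\|u\|_\infty+\|u'\|_\infty\big)=o(1).\tag{5}$$
So the expectation of any nonnegative functional of one path changes by a factor $1+o(1)$. In particular, $V_{N,j}(\mathbf f_u)\sim V$.

**The prior.** Fix a nonzero $\mathcal C^\infty$ function $\phi$ with compact support in $(0,1)$ and $0\le\phi\le1$. Put $\kappa=(\int\phi)^2/\int\phi^2$. In the rest of this proof, constants may depend on $\phi$.

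Let $w=\Lambda^{-20}$, and let $\mathcal K$ be the set of integers $k$ such that $[kw,(k+1)w)$ meets $\{m\ge\Omega\}$. By Lemma 5.2, these intervals lie in $[-\Lambda,\Lambda]$, so $d=|\mathcal K|\le2\Lambda^{21}$. Set
$$\phi_k(x)=\phi(x/w-k),\qquad u_\theta=\sum_{k\in\mathcal K}\theta_k\phi_k,\qquad|\theta_k|\le\vartheta:=\Omega^{-1/4}.$$
Since $\vartheta$ is eventually smaller than every negative power of $\Lambda$, we have $u_\theta\in\mathcal U_N$. Let the $\theta_k$ be independent with density $\varpi(t)=\vartheta^{-1}\cos^2(\pi t/(2\vartheta))$ on $[-\vartheta,\vartheta]$. Its Fisher information is $\pi^2/\vartheta^2$. Let $\mathbf E$ denote the joint expectation over $\theta$ and all paths.

The target is $A_\theta=\int_0^1b_0(X_s)ds+\sum_k\theta_k\alpha_k$, where $\alpha_k=\int_0^1\phi_k(X_s)ds\in[0,1]$. With expectations taken at $\theta=0$, define
$$\iota_k=\mathbb E_0\int_0^1\frac{\phi_k^2}{\sigma^2}(X_s)ds,\qquad\Xi=\sum_{k\in\mathcal K}\frac{\mathbb E_j[\alpha_k^2]}{\iota_k}.$$
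Lemmas 5.3 and 5.4 give
$$N\iota_k\ge cw\Omega,\qquad\Xi\ge(1-o(1))\,\kappa\int_{\{m\ge\Omega\}}\rho\,dx\ge(1-o(1))\,\kappa NV\ge c.$$

**Integration by parts.** The derivative in $\theta_k$ of the logarithm of the joint density is $\mathsf s_k=\mathsf s_k'+\mathsf s_k''+\mathsf s_k'''$, with
$$\mathsf s_k'=\sum_{l=1}^N\int_0^1\frac{\phi_k}\sigma(X^l_s)dW^l_s,\qquad\mathsf s_k''=\mathbf 1_{j=0}\int_0^1\frac{\phi_k}\sigma(X_s)dW_s,\qquad\mathsf s_k'''=\frac{\varpi'}\varpi(\theta_k).$$
Here $X^1,\dots,X^N$ are the learning paths of class $0$. The law of the paths of class $1$ does not depend on $\theta$.

We may assume that $|\widetilde A|\le B+1$. Both $\widetilde A$ and $\alpha_k$ are functions of the paths alone, and $\varpi(\pm\vartheta)=0$. Integrating by parts in $\theta_k$ therefore gives $\mathbf E[(\widetilde A-A_\theta)\alpha_k\mathsf s_k]=\mathbf E[\alpha_k^2]$. Sum these identities with weights $1/\iota_k$, and use (5) and the Cauchy–Schwarz inequality:
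$$(1-o(1))\,\Xi\le\|\widetilde A-A_\theta\|_2\,\Big\|\sum_k\frac{\alpha_k\mathsf s_k}{\iota_k}\Big\|_2.$$

Given $\theta$ and $X$, the $\mathsf s_k'$ are orthogonal, since the $\phi_k$ have disjoint supports. Their variances are $(1+o(1))N\iota_k$. Hence
$$\Big\|\sum_k\frac{\alpha_k\mathsf s_k'}{\iota_k}\Big\|_2^2\sim N\Xi.$$
For the other two terms, we use Minkowski's inequality, (5) and $\alpha_k\le1$:
$$\Big\|\sum_k\frac{\alpha_k\mathsf s_k''}{\iota_k}\Big\|_2\le C\sum_k\iota_k^{-1/2}\le Cd\sqrt{\frac N{w\Omega}},$$
$$\Big\|\sum_k\frac{\alpha_k\mathsf s_k'''}{\iota_k}\Big\|_2\le\frac C\vartheta\sum_k\frac{\mathbb E_j[\alpha_k^2]^{1/2}}{\iota_k}\le\frac C\vartheta\sqrt\Xi\,\sqrt{\frac{dN}{w\Omega}}.$$
Both bounds are $o(\sqrt{N\Xi})$. It follows that
$$\mathbf E[(\widetilde A-A_\theta)^2]\ge(1-o(1))\frac\Xi N\ge(1-o(1))\,\kappa V.$$
Since $\kappa$ can be taken arbitrarily close to $1$, the proof is complete. ∎

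### 5.4 Proof of Proposition 3.3

The order of $NV_{N,1}$ follows from Lemma 5.4(1) and the first relation in (1).

Suppose now that $j=0$, or that $j=1$ and $\|b_1-b_0\|_{L^1}\le C$. Then $\rho\asymp\langle y\rangle^{-1}$. So $J_N\asymp\log\lambda\to\infty$ and $NV=J_N+O(1/\lambda)$. The second relation in (1) gives the equivalent for $j=0$. For $j=1$, it remains to prove that $\Psi_1(1,0,y)-\Psi_0(1,0,y)\to0$ uniformly as $|y|\to\infty$.

The function $\gamma=G_1'-G_0'$ is bounded and Lipschitz, and $\|\gamma\|_{L^1}\le C$. We have $2(q_1-q_0)=\gamma(G_0'+G_1')+\gamma'$. With $\omega_v=vy+W_v^\circ$, this gives
$$|\Psi_1(1,0,y)-\Psi_0(1,0,y)|\le C\int_0^1\mathbb E|\gamma(\omega_v)|dv+C\,\Big\|\int_0^1\gamma'(\omega_v)dv\Big\|_2.$$
Fix $\eta\in(0,1/3)$. For $v\in[\eta,1-\eta]$, the density of $\omega_v$ is at most $C_\eta\varphi_1(\cdot-vy)$. Hence
$$\int_\eta^{1-\eta}\mathbb E|\gamma(\omega_v)|dv\le\frac{C_\eta}{|y|}.$$
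If $0\le v'\le v-\eta$ and $v\le1-\eta$, then $\omega_v$ given $\omega_{v'}$ is Gaussian with variance at least $\eta^2$. Gaussian integration by parts yields
$$\big|\mathbb E[\gamma'(\omega_{v'})\gamma'(\omega_v)]\big|\le C\eta^{-1}\,\mathbb E[\gamma^2(\omega_v)]^{1/2}.$$
The other pairs $v'<v$ have measure at most $2\eta$. Therefore
$$\Big\|\int_0^1\gamma'(\omega_v)dv\Big\|_2^2\le C\eta+C_\eta|y|^{-1/2}.$$
Let $|y|\to\infty$, and then $\eta\to0$. ∎

### 5.5 Proof of Theorem 3.4

We take $k_0=\lceil\beta\rceil$ in Theorem 3.2. Recall that $dx=\sigma\,dy$, and note that $\int_1^\lambda2\,dy/y\sim\log\log N$.

**Case of bounded or integrable drifts, $j=0$.** Proposition 3.3 gives $NV_{N,0}\le(2\sigma_1^2+o(1))\log\log N$. Equality holds for $\mathbf f=(0,0,\sigma_1)$, and for this triple every $\mathbf f_u$ lies in $\mathbf F_{\rm int}$. Theorems 3.1 and 3.2 give the result.

**Case of bounded drifts, $j=1$.** We have $|H(x)|\le2B|y|/\sigma_0$. Hence $NV_{N,1}\le C\lambda^{-1}e^{2B\lambda/\sigma_0}$. Conversely, take the constant coefficients $\mathbf f=(-B+1/\Lambda,B,\sigma_0)$. Every $\mathbf f_u$ lies in $\mathbf F_{\rm b}$, and $H(x)=(2B-1/\Lambda)y/\sigma_0$. As $\lambda/\Lambda\to0$, we get $NV_{N,1}\ge c\lambda^{-1}e^{2B\lambda/\sigma_0}$. Theorem 3.2 applies because it is uniform in $\mathbf f$.

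**Case of integrable drifts, $j=1$.** Let $z_+$ and $z_-$ be the integrals of $|b_1-b_0|/\sigma_0^2$ over the two half-lines. Then $z_++z_-\le2B_1/\sigma_0^2$ and $e^{z_+}+e^{z_-}\le1+e^{z_++z_-}$. Proposition 3.3 gives
$$NV_{N,1}\le(1+o(1))\,\sigma_1^2\big(1+e^{2B_1/\sigma_0^2}\big)\log\log N.$$
Conversely, fix $\epsilon\in(0,B_1)$. Take $b_1=-b_0\ge0$ smooth, supported in $[0,\ell]$, with integral $B_1-\epsilon$. Take $\sigma$ smooth with values in $[\sigma_0,\sigma_1]$, equal to $\sigma_0$ on $[0,\ell]$ and to $\sigma_1$ outside $[-\ell,2\ell]$. We obtain these functions by dilating fixed profiles. For a large fixed $\ell$, the bound $B$ and all smoothness constraints then hold strictly, so every $\mathbf f_u$ lies in $\mathbf F_{\rm int}$. Here $H=0$ on $(-\infty,0]$ and $H=2(B_1-\epsilon)/\sigma_0^2$ on $[\ell,\infty)$. Thus
$$NV_{N,1}\sim\sigma_1^2\big(1+e^{2(B_1-\epsilon)/\sigma_0^2}\big)\log\log N.$$
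Apply Theorem 3.2 and let $\epsilon\to0$.

**Case of compactly supported drifts.** A path moves by $1$ within time $\Delta$ with probability at most $C\Delta$. Hence $|\bar b|\le C\Delta$ outside $[-K-1,K+1]$, and (4) holds with $|E_5|\le C(h+\Delta)$. On the intervals that are kept, $m_I\asymp N$. The bounds of Section 5.2 then give a risk of at most $C/N$.

For the lower bound, take $\mathbf f=(\theta\phi,0,\sigma_0)$, where $\phi$ is a fixed nonzero smooth function with values in $[0,1]$ and support in $[-K,K]$. Use the prior $\varpi$ with a small fixed $\vartheta$. Put $\alpha=\int_0^1\phi(X_s)ds$, and let $\mathsf s$ be the score. The integration by parts of Section 5.3 gives
$$c\le\mathbf E[\alpha^2]\le\|\widetilde A-A_\theta\|_2\|\mathsf s\|_2\le C\sqrt N\,\|\widetilde A-A_\theta\|_2.\qquad∎$$

### 5.6 Proof of Theorem 3.5

Since $2\mathbb P(Y=1\mid X)-1=\tanh(\delta Z/2)$, the mean excess risk of any classifier $\widetilde g$ is $\mathbb E[|\tanh(\delta Z/2)|\mathbf 1_{\widetilde g\ne g^*}]$.

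**Step 1: the error given the new path.** Let $\tau=\min\{1/2,\sigma_0/(4L\sigma_1)\}$ and $\xi^*=\sup_t|\xi_t|$, where $\xi=S(X)$. Define
$$Q_1=\frac{\Delta^2}h\sum_{t_k,t_l\le1-\tau}\mathbf 1_{\{|\xi_{t_k}-\xi_{t_l}|\le h/\sigma_0\}},$$
and define $Q_2$ in the same way with $t_k,t_l>1-\tau$. Then $\sum_IT_I(X)^2/h\le2(Q_1+Q_2)$. Set
$$\Theta=\big[(1+Q_1)^2+(1+Q_2)^2\big]e^{4\xi^{*2}/3}.$$
By (4) and its analogue for class $1$,
$$\widehat A_i-A_i(X)=\mathsf e_i-\zeta_i,\qquad\|\zeta_i\|_2\le C\Delta,\tag{6}$$
where $\mathsf e_0=E_1+\dots+E_5$. We claim that, for every $\mathbf f\in\mathbf F$,
$$\mathbb E[\mathsf e_i^4\mid X]\le C\,\Theta\,N^{-2}.\tag{7}$$

It suffices to treat $i=0$. Until the end of this step, norms are conditional on $X$. If $T_I(X)>0$, Lemmas 5.2 and 5.3 give
$$(1+m_I)^{-1}\le CN^{-1}e^{2\xi^{*2}/3}.\tag{8}$$
Now $E_1+E_2$ is the sum of $\sum_Iw_IM_I^{(1)}$, with $w_I=T_I(X)/(2T_I^{(2)}+2h)$, and of the symmetric term. Let $[M_I^{(1)}]$ be the sum of the squared increments of $M_I^{(1)}$. Splitting it into its compensator and a martingale, we get from Lemma 5.5 and (2)
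$$\big\|[M_I^{(1)}]\big\|_2\le C\|T_I^{(1)}\|_2+C(\Delta hm_I)^{1/2}\le Ch(1+m_I).$$
Apply Burkholder's inequality conditionally on the second half, and then (2) and (8):
$$\Big\|\sum_Iw_IM_I^{(1)}\Big\|_4^2\le C\sum_I\|w_I^2\|_2\big\|[M_I^{(1)}]\big\|_2\le C\sum_I\frac{T_I(X)^2}{h(1+m_I)}\le\frac CN(Q_1+Q_2)e^{2\xi^{*2}/3}.$$
By (3) and (8), $\|E_3\|_4+\|E_4\|_4\le CN^{-1/2}e^{\xi^{*2}/3}$. The same bound holds for $|E_5|$, since $\sup_t|X_t|>\Lambda$ forces $\xi^*\ge\Lambda/\sigma_1$. This proves (7).

**Step 2: a weighted margin bound.** We claim that
$$\mathbb E\big[\Theta\,\mathbf 1_{\{|Z|\le t,\ |X_1|\le B\}}\big]\le Ct,\qquad t>0.\tag{9}$$
On $\{|X_1|\le B\}$ we have $|\xi_1|\le c_1:=B/\sigma_0$. On this event, the density of $\xi$ with respect to Wiener measure is bounded, by (10) in the appendix. So we may assume that $\xi$ is a Brownian motion.

Fix $a\in\{1,2\}$. Let $\chi$ be the continuous function that equals $0$ before time $1-a\tau$, rises linearly to $1$ during a time $\tau$, and then stays constant. Let $z$ be the increment of $\xi$ over the interval on which $\chi$ rises. Then $z$ has density $\varphi_\tau$ and is independent of $\xi^0=\xi-z\chi$. Moreover, $Q_a$ depends only on $\xi^0$.

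With $\psi=(b_0+b_1)/2$, we have
$$Z=S^{-1}(\xi_1)-\int_0^1\psi\circ S^{-1}(\xi_s)\,ds.$$
For fixed $\xi^0$, this is an increasing function of $z$, with slope at least $\sigma_0-2\tau L\sigma_1\ge\sigma_0/2$. So $\{z:|Z|\le t\}$ has length at most $4t/\sigma_0$.

Both $\xi^*$ and $\xi_1$ are $1$-Lipschitz in $z$. Also, $\varphi_\tau(z)\le C\varphi_\tau(z')$ for all $z'$ in the unit interval that starts at $z$ and points towards the origin. Therefore
$$\sup_z\ \varphi_\tau(z)\,e^{4\xi^{*2}/3}\,\mathbf 1_{\{|\xi_1|\le c_1\}}\le C\,\mathbb E\big[e^{4(\xi^*+1)^2/3}\,\mathbf 1_{\{|\xi_1|\le c_1+1\}}\mid\xi^0\big].$$
The contribution of $Q_a$ to (9) is thus at most
$$Ct\ \mathbb E\big[(1+Q_a)^2e^{4(\xi^*+1)^2/3}\,\mathbf 1_{\{|\xi_1|\le c_1+1\}}\big].$$
By the reflection principle, $\mathbb P(\xi^*\ge r,|\xi_1|\le c_1+1)\le2\mathbb P(\xi_1\ge2r-c_1-1)$. So $e^{p\xi^{*2}}$ is integrable on $\{|\xi_1|\le c_1+1\}$ for every $p<2$. Furthermore,
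$$Q_a\le2\Delta\sum_k\frac\Delta h\sum_{l\ge k}\mathbf 1_{\{|\xi_{t_l}-\xi_{t_k}|\le h/\sigma_0\}}.$$
Lemma 5.3, applied to Brownian motion, and Minkowski's inequality show that all moments of $Q_a$ are bounded. Hölder's inequality now gives (9).

**Step 3: the upper bound.** If $\widehat g\ne g^*$, then $|X_1|\le B$ and $|Z|\le\frac12\sum_i|\widehat A_i-A_i(X)|$. By (6), either $|Z|\le|\zeta_0|+|\zeta_1|$ or $|Z|\le|\mathsf e_0|+|\mathsf e_1|$. The first case contributes at most $C\Delta$ to the excess risk. By (7), Markov's inequality and $\Theta\ge1$, the second contributes at most
$$C\,\mathbb E\big[\Theta\,|Z|\min(1,N^{-2}Z^{-4})\,\mathbf 1_{\{|X_1|\le B\}}\big].$$
Split the range of $|Z|$ at the points $2^kN^{-1/2}$, $k\ge0$, and apply (9). The last expression is at most $CN^{-1}\sum_{k\ge0}4^{-k}$.

**Step 4: the lower bound.** Take $\sigma\equiv\sigma_0$ and $b_i\equiv\theta+(i-\frac12)\delta\sigma_0^2$, with $\theta=\pm N^{-1/2}$. Then $Z=X_1-\theta$. The Kullback–Leibler divergence between the two laws $P_\pm$ of the learning sample is at most $4/\sigma_0^2$. Hence $\int dP_+\wedge dP_-\ge\frac12e^{-4/\sigma_0^2}$ (Tsybakov, 2009, Lemma 2.6).

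On the event $\{|X_1|\le N^{-1/2}/2\}$, the two Bayes classifiers disagree, and $|\tanh(\delta Z/2)|\ge cN^{-1/2}$ under both parameters. On this event, both laws of $X$ dominate $c$ times the law of $\sigma_0W$, under which the event has probability at least $cN^{-1/2}$. So the two mean excess risks of any classifier sum to at least $c/N$. ∎

## Appendix

**Proof of Lemma 5.1.** Itô's formula applies to $G_i$, since $G_i'$ is Lipschitz. By Girsanov's theorem, the law of $(\xi_s)_{s\le t}$ therefore has density
$$\exp\Big(G_i(\xi_t)-G_i(\xi_0)-\int_0^tq_i(\xi_s)ds\Big)\tag{10}$$
with respect to Wiener measure. Conditioning on $\xi_t$ and changing variables gives the formula. The bounds follow from $|q_i|\le C$ and $\varphi_t(z)e^{C|z|}\le C't^{-1/2}$.

For the continuity, expand the exponential in $\Psi_i$. The term of order $k$ is
$$\frac{(-t)^k}{k!}\int_{(0,1)^k}\mathbb E\prod_{l=1}^kq_i\big(y+v_l(y'-y)+\sqrt t\,W^\circ_{v_l}\big)\,dv.$$
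For distinct $v_1,\dots,v_k$, the arguments of $q_i$ form a nondegenerate Gaussian vector. Its mean is linear in $(y,y')$ and its covariance is proportional to $t$. For any $t_0>0$, its law is therefore uniformly continuous in total variation on $[t_0,1]\times\mathbb R^2$. Dominated convergence in $v$ and $k$ gives a modulus of continuity for $\Psi_i$ on this set that depends only on $t_0$ and the bound on $q_i$. For small $t$, use $|\Psi_i-1|\le Ct$. ∎

**Proof of Lemma 5.2.** For Brownian motion, the two functions are
$$\mu^W(y)=\int_0^1\varphi_{1-r}(y)dr,\qquad\nu^W(y)=2\int_0^1\varphi_{1-r}(y)\int_0^r\frac{ds}{\sqrt{2\pi s}}\,dr.$$
They are positive and continuous. We have
$$\frac{\varphi_{1-r}(y)}{\varphi_1(y)}=(1-r)^{-1/2}\exp\Big(-\frac{ry^2}{2(1-r)}\Big).$$
For each $\eta>0$, the range $r\ge\eta$ is thus negligible as $|y|\to\infty$. The substitution $r=v/y^2$ and dominated convergence give
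$$\mu^W(y)\sim\frac{\varphi_1(y)}{y^2}\int_0^\infty e^{-v/2}dv=\frac{2\varphi_1(y)}{y^2},\qquad\nu^W(y)\sim\frac{2\varphi_1(y)}{|y|^3}\int_0^\infty\sqrt{\frac{2v}\pi}\,e^{-v/2}dv=\frac{4\varphi_1(y)}{|y|^3}.$$
The functions $\mu_i(x)$ and $\nu_i(x)$ are the same integrals with the respective extra factors
$$\sigma(x)^{-1}e^{G_i(y)}\Psi_i(1-r,0,y),\qquad\sigma(x)^{-2}e^{G_i(y)}\Psi_i(1-r,0,y)\Psi_i(s,y,y).$$
The bounds on $\Psi_i$ give the orders. Its uniform continuity and $\Psi_i(s,y,y)=1+O(s)$ give the equivalents. ∎

**Proof of Lemma 5.3.** Let $\tau=\Lambda^{-7}$ and $x',x''\in I$. For $t\ge\tau$ and $|y|\le C\Lambda$, both partial derivatives of $\log\varphi_t(y)$ are $O(\Lambda^{16})$. By Lemma 5.1, for $t,t',s,s'\in[\tau,1]$ with $|t-t'|,|s-s'|\le\Delta$,
$$\Gamma_i(t',0,x')\sim\Gamma_i(t,0,x),\qquad\Gamma_i(s',x',x'')\sim\Gamma_i(s,x,x).\tag{11}$$
For all $t,s\in(0,1]$, the same lemma gives
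$$\Gamma_i(t,0,x')\le Ct^{-1/2}\Gamma_i(x),\qquad\Gamma_i(s,x',x'')\le Cs^{-1/2}.\tag{12}$$
Consider the integrals
$$\int_0^1\Gamma_i(t,0,x')dt,\qquad2\iint_{s+t\le1}\Gamma_i(t,0,x')\Gamma_i(s,x',x'')\,ds\,dt,$$
and their Riemann sums over positive grid times. By (12), the times at most $2\tau$, and the strips $t\ge1-3\Delta$ and $s+t\ge1-3\Delta$, contribute $O(\sqrt\tau\,\Gamma_i(x))$. By Lemma 5.2, this is $o(\nu_i(x))$ and $o(\mu_i(x))$. Elsewhere (11) applies. So the integrals and the sums are equivalent to $\mu_i(x)$ and $\nu_i(x)$ respectively.

Integrating over $x'$ and $x''$ proves the four equivalents, once two kinds of terms in the moments of $T_I/w$ are accounted for. The terms involving time $0$ vanish unless $0\in I$. In that case they are $O(\Delta/w)$, while $\mu_i(x),\nu_i(x)\asymp1$. The diagonal terms of the second moment equal $(\Delta/w)\mathbb E_i[T_I/w]=O(N^{-1/3}\Lambda\,\nu_i(x))$. Both kinds are negligible.

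Finally, from any starting point, the mean of $T_I/w$ is at most
$$\frac\Delta w+C\Delta\sum_{k=1}^n(k\Delta)^{-1/2}\le C.$$
Expand the $p$-th power, order the indices and apply the Markov property. This gives $\mathbb E_i[(T_I/w)^p]\le p!\,C^{p-1}\mathbb E_i[T_I/w]$. ∎

**Proof of Lemma 5.4.** We work on the half-line $y\ge0$. The other is treated in the same way. By Lemma 5.2,
$$m\asymp\bar m(y):=N\exp\big(-y^2/2+G_0(y)-2\log\langle y\rangle\big).$$
The function $G_0-2\log\langle\cdot\rangle$ is $C$-Lipschitz and vanishes at $0$. Let $y_N>0$ solve $\bar m(y_N)=1$. Then $y_N=\lambda+O(1)$ and
$$\log\bar m(y)=(y_N-y)\Big(\frac{y_N+y}2+O(1)\Big).$$
Consequently,
$$m\ge c\,e^{\lambda(y_N-y)/3}\ \text{ for }0\le y\le y_N,\qquad m\le Ce^{-\lambda(y-y_N)/3}\ \text{ for }y\ge y_N.\tag{13}$$
By (1), $\rho$ is comparable to a function of $y$ whose logarithm is $C$-Lipschitz and vanishes at $0$. If $r$ is the value of $\rho$ at $y=y_N$, then
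$$c\,re^{-C|y-y_N|}\le\rho\le C\,re^{C|y-y_N|}.\tag{14}$$

1. By (13) and (14), the contribution of the half-line to $NV$ differs from $\int_{0\le y\le y_N}\rho\,dx$ by at most $Cr/\lambda$. This integral and $\int_{0\le y\le\lambda}\rho\,dx$ are both at least $c(1+r)$, and they differ by at most $Cr$. Also, $r$ is comparable to the value of $\rho$ at $y=\lambda$. This proves the first claim, and shows that $r\le CNV$.

2. We have
$$\frac{\sqrt{\nu_j}}{1+m}\le C\sqrt{\frac\rho N}\,\frac{\sqrt m}{1+m}\le C\sqrt{\frac rN}\,e^{-(\lambda/6-C)|y-y_N|}.$$
The integral is at most $C\sqrt V/\lambda$.

3. By (13), $m\le\Omega$ implies $y\ge y_N-C\Lambda^{1/4}/\lambda$. This range contributes at most $Cr\Lambda^{1/4}/(\lambda N)=o(V)$. ∎

**Proof of Lemma 5.5.** Let $X$ have drift $b_0$ and start at $x$. Let $X'$ have drift $b_j$, start at $x'$, and be driven by the same Brownian motion. Gronwall's lemma gives
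$$\|X_s-X_s'\|_2\le C(|x-x'|+js),\qquad s\le1.$$
With $j=0$, this shows that $\bar b$ is $C$-Lipschitz. Clearly $|\bar b|\le B$. Define $\bar b^{(j)}$ like $\bar b$, but along a path of class $j$. With $x=x'$, the same bound gives $\|\bar b^{(j)}-\bar b\|_\infty\le C\Delta$.

In class $0$, $\varepsilon_k$ is conditionally centred by the Markov property. It differs from $\sigma(X_{t_k})(W_{t_{k+1}}-W_{t_k})$ by a variable of conditional $L^4$ norm $O(\Delta)$. This gives both moment statements.

In class $j$, $\zeta_0$ differs by $O(\Delta)$ from the sum of the $n$ martingale differences
$$\int_{t_k}^{t_{k+1}}\big(b_0(X_s)-\bar b^{(j)}(X_{t_k})\big)ds.$$
The variance of each is at most the second moment of $\int_{t_k}^{t_{k+1}}(b_0(X_s)-b_0(X_{t_k}))ds$, which is $O(\Delta^3)$. Hence $\|\zeta_0\|_2\le C\Delta$. ∎
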